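# HOGWILD!-Gibbs Can Weigh Coexisting Phases Correctly

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Gibbs sampling is known to be accurate at high temperature, where the errors caused by stale reads are quickly forgotten [DOR16, DDJ18]. We ask what it converges to at low temperature, where several phases coexist and mixing can take exponential time. We answer this for dense Ising models on $n$ nodes with boundedly many nondegenerate mean-field solutions, under bounded delays.

If all nodes have the same mean delay $\tau$, the limit is proportional to $\pi^{1-\tau/n}\pi_{\mathrm{sync}}^{\tau/n}$, up to a factor $1+O(1/n)$ at every configuration. Here $\pi$ is the target and $\pi_{\mathrm{sync}}$ is the stationary law of the sampler that updates all nodes at once. Consequently the bias of every function is $O(1/n)$ times its standard deviation. Equal means are essential. If they vary by a constant across the nodes, there is a Curie–Weiss model on which the odds of two phases are wrong by a constant factor, and a linear function has bias $\Theta(n)$.

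## 1 Introduction

In HOGWILD!-Gibbs, several threads run Gibbs updates on a shared configuration without locks, so an update may use out-of-date values. The method is due to Smola and Narayanamurthy [SN10], and Johnson et al. [JSW13] analyzed it for Gaussian models.

> **Algorithm 1 (HOGWILD!-Gibbs).** For $t=1,2,\dots$:
> 1. Read the possibly stale values $y_j=Y_{j,\,t-1-\tau_{j,t}}$, $j\in[n]$.
> 2. Choose a uniform node $i$, draw $Y_{i,t}\sim\pi_i(\cdot\mid y_{-i})$, and leave the other nodes unchanged.

For discrete models, De Sa et al. [DOR16] bounded the bias of events on few variables. They require Dobrushin's condition, or bounded total influence together with convergence of marginals in $O(n)$ steps. Daskalakis et al. [DDJ18] treated functions of all the variables. Under Dobrushin's condition, they showed that the bias of a polynomial of an Ising model is smaller than its worst-case standard deviation by a factor of about $\sqrt n$. They tested this on the Curie–Weiss model at half the critical coupling.

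What happens when that coupling is raised past its critical value? The model then has two phases, and the sequential sampler needs exponential time to pass between them [LLP10]. A constant delay changes each transition probability by a factor $1+O(1/n)$, but a passage takes $\Omega(n)$ steps. So even two threads might distort the weights of the phases by a constant factor, an error that no amount of running would remove. Symmetry rules this out in the zero-field Curie–Weiss model, but offers no protection in general.

**Our Results.** We study Ising models with couplings of size $O(1/n)$, of either sign and at any temperature. The delays are bounded by a constant and independent over time. Two parameters appear in our bounds.

The *phase count* $N$ is a covering number for the solutions of the mean-field equation (Definition 2). It is $O(1)$ for nondegenerate Curie–Weiss models, block models and models on dense random graphs. The *imbalance* is $\sigma=\frac1n\sum_j|\tau_j-\tau|$, where $\tau_j$ is the mean delay of node $j$ and $\tau$ is a median of the $\tau_j$. Let $\nu$ be the limiting law of HOGWILD!-Gibbs and put $\varepsilon=N^2(\sigma+1/n)$.

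- **The limit has a closed form.** At every configuration, $\nu$ is within a factor $e^{O(\varepsilon)}$ of the distribution proportional to $\pi^{1-\tau/n}\pi_{\mathrm{sync}}^{\tau/n}$. Only the means of the delays enter. See Theorem 2.

- **Balanced delays are harmless.** For $N=O(1)$, every function has bias $O(\sigma+1/n)$ times its own standard deviation, whatever the mixing time. See Theorem 3. When $\sigma=0$, a phase of probability $p$ receives probability $(1+o(1))\,p^{1+\tau/n}$. Thus exponentially rare phases are misweighted by a constant factor, while coexisting phases are weighted correctly. See Corollary 1.

- **Unbalanced delays are not.** For every delay distribution there is a model with $N=O(1)$ on which the log-odds of two equally likely phases become $c_*\sigma+O(n^{-1/2})$, with $c_*>0$ absolute. See Theorem 4. Hence HOGWILD!-Gibbs is asymptotically accurate on all dense models of bounded phase count if and only if $\sigma\to0$. For example, delaying every read by one step is safe, and removing that delay at half the nodes is not.

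**Related Work.** The law $\pi_{\mathrm{sync}}$ was found by Peretto [Per84]. Dai Pra et al. [DSS12] designed a reversible parallel chain with an explicit stationary law and proved it close to $\pi$ under Dobrushin's condition. They also discussed the low-temperature Curie–Weiss model restricted to one phase. HOGWILD!-Gibbs has no such reversibility. Schwartz et al. [SBCD15] computed first-order effects of delay on activation energies by formal perturbation theory, which is the closest precedent we know for the mechanism studied here. Delays in Ising hardware are examined in [A+26, Z+26].

General perturbation bounds do not appear to reach this regime. Those of Lin et al. [LSZ26] scale with an entropy factorization constant, which is exponentially large here. The entrywise bound of O'Cinneide [OC93] scales with the number of states.

Our proof combines classical level-set and cutoff arguments from elliptic equations with two ideas from the literature. Mean-field measures look locally like product measures [EG18], and distributions of small Dirichlet energy can be analyzed without mixing [LMRRW24].

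## 2 The Model and Preliminaries

Let $\Omega=\{\pm1\}^n$. The norm $\|\cdot\|$ is Euclidean, and $\tanh$ acts coordinatewise. Write $x^i$ for $x$ with coordinate $i$ flipped, and set
$$\partial_if(x)=\tfrac12x_i\big(f(x)-f(x^i)\big),\qquad \mathcal E_\rho(f)=\sum_i\mathbf E_\rho(\partial_if)^2 .$$
The $\partial_i$ commute and satisfy
$$\partial_i(fF)(x)=f(x)\,\partial_iF(x)+F(x^i)\,\partial_if(x).\tag{1}$$

**Definition 1 (Dense Ising Model).** Fix $K\ge2$. A dense Ising model is a distribution $\pi(x)=Z^{-1}\exp(\frac12x^\top Jx+b^\top x)$ on $\Omega$, where $J$ is symmetric with zero diagonal, $|J_{ij}|\le K/n$ and $|b_i|\le K$.

Then $\|J\|_{\rm op}\le\|J\|_F\le K$, and the columns of $J$ have norm at most $K/\sqrt n$. Define
$$h(x)=Jx+b,\qquad g(x)=x-\tanh h(x),\qquad r(x)=\|Jg(x)\| .$$
We have $|h_i|\le2K$, so $\pi(x^i)\le e^{4K}\pi(x)$. Also
$$h-b-J\tanh h=Jg.\tag{2}$$
Conditioning on all nodes but $i$ gives the integration by parts formula
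$$\mathbf E_\pi[g_iF]=\mathbf E_\pi[\operatorname{sech}^2(h_i)\,\partial_iF].\tag{3}$$
It holds for any positive distribution on $\Omega$, with that distribution's local fields in place of $h$.

**Definition 2 (Phase Count).** Let $\mathcal M_t=\{y\in\mathbb R^n:\|y-b-J\tanh y\|\le t\}$. The phase count $N$ is the least integer such that, for every $t\ge1$, the set $\mathcal M_t$ can be covered by $N$ balls of radius $Kt$.

**Proposition 1.** Fix a symmetric $B\in\mathbb R^{k\times k}$, a vector $a\in\mathbb R^k$ and a positive probability vector $p$. Split the nodes into blocks of sizes $p_ln+O(\sqrt n)$. Let $J^0$ and $b^0$ be block-constant, with values $B/n$ and $a$. Consider a dense model with $\|J-J^0\|_{\rm op}=O(n^{-1/2})$ and $\|b-b^0\|=O(1)$, and take $K$ to be a large enough constant.

1. If $\Psi(z)=z-a-B\operatorname{diag}(p)\tanh z$ has invertible Jacobian at each of its zeros, then $N=O(1)$. This holds for almost every $a$.
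2. If $k=1$, then $N=O(n^{1/3})$ for all $B$ and $a$.

*Proof.* Any $y\in\mathcal M_t$ is within $O(t)$ of the block-constant vector $b^0+J^0\tanh y$, whose block values $z$ are bounded. The map $y\mapsto y-b-J\tanh y$ is Lipschitz, so $\|\Psi(z)\|=O(t/\sqrt n)$.

In case 1, $\Psi$ has finitely many zeros, and $z$ is within $O(t/\sqrt n)$ of one of them. The claim about almost every $a$ is Sard's theorem. In case 2, the zeros of $z-a-B\tanh z$ have multiplicity at most three, so $z$ is within $O((t/\sqrt n)^{1/3})$ of a zero. This set is covered by $O(n^{1/3})$ intervals of length $t/\sqrt n$. ∎

The operator norm condition holds with high probability for Ising models on Erdős–Rényi graphs and stochastic block models of constant density. Case 2 shows that our bounds remain useful at the critical point of the Curie–Weiss model, where $N^2/n=O(n^{-1/3})$.

### 2.1 Modeling Asynchronicity

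We use a time-homogeneous, bounded case of the model in [DOR16, DDJ18]. The delay vectors $(\tau_{j,t})_{j\in[n]}\in\{0,\dots,R\}^n$ are i.i.d. over $t$ and independent of the node choices and update randomness. Delays at different nodes may be arbitrarily correlated. We put $\tau_j=\mathbf E\,\tau_{j,t}$ and define $\tau$, $\sigma$ and $\varepsilon$ as in the introduction.

A *window* is a sequence of $R+1$ configurations in which consecutive ones differ in at most one node. The windows $(Y_{t-R},\dots,Y_t)$ form an irreducible aperiodic Markov chain. We call its kernel $H$ and its stationary law $\hat\nu$. The last configuration of a $\hat\nu$-window has law $\nu=\lim_t\mathrm{Law}(Y_t)$.

Throughout, $R\ge1$ is constant and $n$ is sufficiently large. The constants $C,c>0$ and those in $O(\cdot)$ depend only on $K$ and $R$, and on the constants $L$ and $\kappa$ below where these appear.

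### 2.2 Properties of Product Measures

For $\|y\|_\infty\le2K$, let $\gamma_y(x)=\prod_i e^{y_ix_i}/(2\cosh y_i)$, which has mean $m=\tanh y$. We use three standard facts about $\gamma=\gamma_y$.

- **(P1)** If $\rho=F^2\gamma$ is a distribution, then $\mathrm{KL}(\rho\|\gamma)\le C\mathcal E_\gamma(F)$. This is the tensorized two-point log-Sobolev inequality [DS96].
- **(P2)** For every distribution $\rho$ and nonempty event $G$, $\rho(G)\log(1/\gamma(G))\le\mathrm{KL}(\rho\|\gamma)+\log2$. This follows from data processing.
- **(P3)** For $w\in\mathbb R^n$, $\mathbf E_\gamma e^{w^\top(x-m)}\le e^{\|w\|^2/2}$. For $u\ge1$, $\gamma(|(x-m)^\top J(x-m)|>u)\le2e^{-cu}$. These are Hoeffding's lemma and the Hanson–Wright inequality [RV13], using $J_{ii}=0$ and $\|J\|_F\le K$.

## 3 Bounding the Ratio Between the Limit of HOGWILD!-Gibbs and a Tilted Gibbs Measure

In this section we give a general criterion for identifying $\nu$. Near equilibrium, the recent past looks like a short run of the sampler started from the present. Stale reads should therefore shift the field at node $i$, on average, by
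$$\phi_i(x)=-\frac1n\sum_jJ_{ij}\tau_jg_j(x).$$
If $\phi$ is the gradient of a function $U$, this suggests $\nu\propto\pi e^U$. We also allow a rotational term, which turns out not to affect the limit.

**Definition 3 (Potential).** Let $1/n\le\delta\le R+1$ and let $L$ be a constant. A function $U:\Omega\to\mathbb R$ is a *$\delta$-potential* if there are antisymmetric matrices $A(x)$ such that, everywhere on $\Omega$,
$$|\partial_iU|\le\frac Ln,\qquad|A_{ij}|\le\frac L{n^2},\qquad|\partial_kA_{ij}|\le\frac L{n^3},\qquad|\phi_i-\partial_iU-(Ag)_i|\le\frac{L\delta}n .$$

**Theorem 1.** Let $U$ be a $\delta$-potential and let $\mu$ be the distribution proportional to $\pi e^U$. Then
$$\max_{x\in\Omega}\Big|\log\frac{\nu(x)}{\mu(x)}\Big|\le CN^2\delta .$$

We use four helper lemmas. Lemma 1 builds from $\mu$ a nearly stationary law on windows. Lemma 2 deduces that functions of the log-ratio between $\hat\nu$ and this law have little Dirichlet energy. If the log-ratio had a large range, we would obtain many such functions with disjoint supports. Lemmas 3 and 4 show that each must occupy a constant share of one of $O(N)$ product measures, which limits their number.

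### 3.1 A Nearly Stationary Law

The local fields of $\mu$ are $\tilde h_i=h_i+\partial_iU$, and $c\pi\le\mu\le C\pi$. Put $\tilde g=x-\tanh\tilde h$ and $\tilde s_i=\operatorname{sech}^2\tilde h_i$.

Let $(X_t)_{t\in\mathbb Z}$ be the stationary sequential Gibbs sampler for $\mu$. It updates node $I_t$ at step $t$, and $\mathcal F_t$ denotes its history. Let $\hat\mu$ be the law of $\mathbf X_t=(X_{t-R},\dots,X_t)$. Unmarked probabilities and expectations in this section refer to this chain.

For a function $f$ of windows and $p\in\{1,2\}$, define
$$D_p(f)=\|f(\mathbf X_1)-f(\mathbf X_0)\|_{L^p},\qquad\bar f(x)=\mathbf E[f(\mathbf X_R)\mid X_0=x].$$
Then
$$\|\bar f(X_0)-f(\mathbf X_0)\|_{L^p}\le R\,D_p(f),\qquad\frac1n\sum_i\mathbf E_\mu|\partial_i\bar f|^p\le C\,D_p(f)^p.\tag{4}$$
The first bound follows from $\bar f(X_0)=\mathbf E[f(\mathbf X_R)\mid\mathcal F_0]$ and Jensen's inequality. It gives $\|\bar f(X_1)-\bar f(X_0)\|_{L^p}\le(2R+1)D_p(f)$. The second follows because every flip has probability at least $c/n$.

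**Lemma 1.** Let $\hat\rho=\hat\mu H^R$. Entrywise, $H$ is within a factor $1+O(1/n)$ of the kernel of $(\mathbf X_t)$, and hence $\hat\rho=(1+O(1/n))\hat\mu$. For every function $f$ of windows,
$$|\hat\rho Hf-\hat\rho f|\le C\frac\delta n\,D_1(f).$$

*Proof.* Write $i=I_t$. Take the probability that HOGWILD!-Gibbs, updating $i$ from the window $\mathbf X_{t-1}$, writes the value $X_{i,t}$. Let $1+\ell_t$ be its ratio to the corresponding probability for the sequential chain. Then
$$Hf(\mathbf X_{t-1})=\mathbf E[(1+\ell_t)f(\mathbf X_t)\mid\mathcal F_{t-1}],\qquad\mathbf E[\ell_t\mid\mathcal F_{t-1}]=0 .$$
A stale read differs from $X_{t-1}$ in at most $R$ nodes, so the two fields differ by $O(1/n)$. Taylor expansion gives
$$\ell_t=\big(X_{i,t}-\tanh\tilde h_i(X_{t-1})\big)\Delta_t+O(n^{-2}),$$
where
$$\Delta_t=\sum_jJ_{ij}\sum_{k=0}^R\Pr[\tau_{j,t}=k]\,(X_{j,t-1-k}-X_{j,t-1})-\partial_iU(X_{t-1})=O(1/n).$$
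In particular $\ell_t=O(1/n)$, which proves the first claim.

Let $\Lambda=\prod_{t=1}^R(1+\ell_t)$, so that $\Lambda=1+O(1/n)$ and $\mathbf E[\Lambda\mid\mathcal F_0]=1$. Then
$$\begin{aligned}\hat\rho Hf-\hat\rho f&=(\hat\mu H-\hat\mu)H^Rf=\mathbf E[\ell_0\Lambda f(\mathbf X_R)]\\&=\mathbf E\big[\ell_0\big(\bar f(X_0)-\bar f(X_{-1})\big)\big]+\mathbf E\big[\ell_0(\Lambda-1)\big(f(\mathbf X_R)-f(\mathbf X_0)\big)\big].\end{aligned}$$
The second term is $O(n^{-2}D_1(f))$.

For the first, condition on $X_{-1}=x$, $I_0=i$ and $X_0$. By reversibility, $(X_{-1-k})_{k\ge0}$ is the Gibbs sampler for $\mu$ started at $x$. One step from $x'$ changes coordinate $j$ by $-\tilde g_j(x')/n$ on average. During $R$ steps, $\tilde h_j$ stays within $O(1/n)$ of $h_j(x)$, and coordinate $j$ changes with probability at most $R/n$. So the conditional mean of $X_{j,-1-k}-x_j$ is $-kg_j(x)/n+O(n^{-2})$. That of $\Delta_0$ is therefore
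$$\phi_i(x)-\partial_iU(x)+O(n^{-2})=(A\tilde g)_i(x)+O(\delta/n).$$
By (4), the first term equals the following, up to $O(\delta D_1(f)/n)$:
$$\frac1n\sum_{i,j}\mathbf E_\mu[\tilde g_jA_{ij}\tilde s_i\,\partial_i\bar f]=\frac1n\sum_{i,j}\mathbf E_\mu\big[\tilde s_j\tilde s_iA_{ij}\,\partial_j\partial_i\bar f+\tilde s_j\,\partial_j(A_{ij}\tilde s_i)\,\partial_i\bar f(x^j)\big].$$
Here we used (3) for $\mu$, and then (1). The first summands cancel by antisymmetry. Since $\partial_j(A_{ij}\tilde s_i)=O(n^{-3})$, the rest is $O(n^{-2}D_1(f))$ by (4). ∎

Let $v=\log(\hat\nu/\hat\rho)$ and $V_t=v(\mathbf X_t)$. The next lemma comes from balancing the stationary flow across each level of $v$.

**Lemma 2.** There is $\eta=C\delta/n$ with the following properties.

1. If $\min v\le s\le\max v$, then $\Pr[|V_0-s|\le\eta]\ge e^{-Cn}$.
2. Let $w\ge0$, $\eta\le d\le1$ and $f=\min\{1,(w+d-|v-s|)_+/d\}$. Then
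$$D_2(f)^2\le4(\eta/d)^2\Pr[|V_0-s|\le w+2d].$$

*Proof.* For $u\in\mathbb R$ let $\iota=\mathbf 1\{v>u\}$ and $\xi_u=\min\{|V_0-u|,1\}$. Let $\mathcal C_u$ be the event $\iota(\mathbf X_0)\ne\iota(\mathbf X_1)$. Since $\hat\nu H=\hat\nu$,
$$\sum_{z,z'}\hat\rho(z)H(z,z')\big(e^{v(z)-u}-1\big)\big(\iota(z)-\iota(z')\big)=\hat\rho H\iota-\hat\rho\iota .$$
Every summand is nonnegative, and $|e^a-1|\ge\frac12\min\{|a|,1\}$. So Lemma 1 gives, for a suitable $\eta=C\delta/n<1$, the first inequality in
$$2\,\mathbf E[\xi_u;\mathcal C_u]\le\eta\Pr[\mathcal C_u]\le\mathbf E[\xi_u;\mathcal C_u]+\eta\Pr[|V_0-u|\le\eta].$$
The second holds because $\xi_u\ge\eta$ unless $|V_0-u|\le\eta$. Hence
$$\mathbf E[\xi_u;\mathcal C_u]\le\eta\Pr[|V_0-u|\le\eta],\qquad\Pr[\mathcal C_u]\le2\Pr[|V_0-u|\le\eta].\tag{5}$$

If $\min v\le s<\max v$, irreducibility gives $\Pr[\mathcal C_s]>0$. By (5), some window then has $|v-s|\le\eta$, and this is trivially true for $s=\max v$. Every window has probability at least $e^{-Cn}$, which proves part 1.

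For part 2, let $\theta=d\,|f(\mathbf X_1)-f(\mathbf X_0)|\le1$ and $I=[s-w-d,s+w+d]$. The levels $u\in I$ at which $\mathcal C_u$ occurs have total length at least $\theta$ and lie on one side of $V_0$. Thus $\theta^2/2\le\int_I\xi_u\mathbf 1_{\mathcal C_u}\,du$. By (5), the expectation of this integral is at most $2\eta^2\Pr[|V_0-s|\le w+d+\eta]$. ∎

### 3.2 Functions of Small Energy

The next two lemmas concern $\pi$ alone. The first says that a function of small energy is concentrated where the mean-field equation nearly holds.

**Lemma 3.** For every $f:\Omega\to\mathbb R$, $\ \mathbf E_\pi[r^2f^2]\le C(\mathcal E_\pi(f)+\mathbf E_\pi f^2)$.

*Proof.* Let $w=J^2g$, so that $r^2=\sum_ig_iw_i$, $\|w\|\le Kr$ and $|w_i|\le2K^2$. The entries of $J^2$ are $O(1/n)$ and $\sum_j|\partial_ig_j|\le1+K$, so $\partial_iw_i=O(1/n)$. Also $|\partial_i(f^2)|\le2|f||\partial_if|+2(\partial_if)^2$. By (3), (1) and Cauchy–Schwarz,
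$$\mathbf E_\pi[r^2f^2]\le\sum_i\mathbf E_\pi|\partial_i(w_if^2)|\le2K\sqrt{\mathbf E_\pi[r^2f^2]\,\mathcal E_\pi(f)}+C\mathcal E_\pi(f)+C\,\mathbf E_\pi f^2 .$$
Solving this quadratic inequality gives the claim. ∎

The second says that such a function sits on one of a few product measures, which also determines its total mass.

**Lemma 4.** Let $\kappa\ge1$ be a constant. For each $t\ge1$ there is a list of at most $CN$ pairs $(\gamma,\lambda)$, each a distribution on $\Omega$ and a real number, with the following property. Suppose $f:\Omega\to[0,1]$ satisfies
$$S:=\mathbf E_\pi f^2>0,\qquad\mathbf E_\pi f\le\kappa S,\qquad\mathcal E_\pi(f)\le\kappa t^2S .$$
Then some pair on the list satisfies $\mathbf E_\gamma f\ge e^{-Ct^2}$ and $|\log S-\lambda|\le Ct^2+\log N$.

*Proof.* **The list.** Let $\Pi$ project onto the span of the eigenvectors of $J$ whose eigenvalues exceed $1/2$ in absolute value. Its rank is at most $4K^2$. Since $\|(I-\Pi)J\|_{\rm op}\le1/2$, identity (2) gives
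$$\|h(x)-h(x')\|\le2\|\Pi h(x)-\Pi h(x')\|+2r(x)+2r(x').\tag{6}$$
By Lemma 3 there is a constant $C_0\ge1$ such that every $f$ as above has $\mathbf E_\pi[f^2;r>C_0t]\le S/4$.

Partition the range of $\Pi$ into cubes of side $t$. Call a cube $Q$ *active* if it contains $\Pi h(x_Q)$ for some $x_Q\in\Omega$ with $r(x_Q)\le C_0t$. By (2), $h(x_Q)\in\mathcal M_{C_0t}$, so there are at most $CN$ active cubes. For each one put $y=h(x_Q)$, $m=\tanh y$ and $\gamma=\gamma_y$. Expanding around $m$ and using (2), we get a number $\lambda$ with
$$\log\frac{\pi(x)}{\gamma(x)}=\lambda+\zeta(x),\qquad\zeta(x)=\tfrac12(x-m)^\top J(x-m)-(x-m)^\top Jg(x_Q).$$
These pairs $(\gamma,\lambda)$ form the list. By (P3),
$$\gamma(|\zeta|>ut^2)\le4e^{-cut^2}\qquad(u\ge1).\tag{7}$$

**Choosing a cube.** Let $G_Q=\{f\ge1/(4\kappa),\ r\le C_0t,\ \Pi h\in Q\}$. Since $\mathbf E_\pi[f^2;f<1/(4\kappa)]\le S/4$, the sum of $\mathbf E_\pi[f^2;G_Q]$ over active cubes is at least $S/2$.

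Put $\chi_Q=(1-\operatorname{dist}(\Pi h,Q))_+$, $f_Q=f\chi_Q$ and $S_Q=\mathbf E_\pi f_Q^2$. We have $|\partial_i\chi_Q|\le K/\sqrt n$, and at each point at most $C$ of the $\chi_Q$ are nonzero. By (1),
$$\sum_{Q\text{ active}}\big(t^{-2}\mathcal E_\pi(f_Q)+S_Q+S/N\big)\le CS .$$
So for some active $Q$ the summand is at most $C\,\mathbf E_\pi[f^2;G_Q]$. Fix this $Q$ and let $\rho=f_Q^2\pi/S_Q$. As $f_Q=f$ on $G_Q$,
$$\rho(G_Q)\ge c,\qquad S_Q\ge cS/N,\qquad\mathcal E_\pi(f_Q)\le Ct^2S_Q .$$

**Comparing with the product measure.** For $F=\sqrt{\rho/\gamma}$ we have
$$\sqrt{\gamma(x^i)}\,\big(F(x^i)-F(x)\big)=\sqrt{\pi(x^i)/S_Q}\,\big(f_Q(x^i)-e^{x_i(h_i(x)-y_i)}f_Q(x)\big).$$
By (6), $\|h-y\|\le C(t+r)$ wherever $f_Q\ne0$. So (P1) and Lemma 3, applied to $f_Q$, give
$$\mathrm{KL}(\rho\|\gamma)\le\frac C{S_Q}\Big(\mathcal E_\pi(f_Q)+\mathbf E_\pi\big[f_Q^2\|h-y\|^2\big]\Big)\le Ct^2 .$$
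By (P2) and (7), $\rho(|\zeta|>ut^2)\le\rho(G_Q)/2$ for a large constant $u$. Then $G'=G_Q\cap\{|\zeta|\le ut^2\}$ has $\rho(G')\ge c$, and (P2) gives $\gamma(G')\ge e^{-Ct^2}$.

Since $f\ge1/(4\kappa)$ on $G'$, the first conclusion follows. For the second, note that $\log\pi(G')=\lambda+O(t^2)$ and
$$cS/N\le S_Q\,\rho(G')\le\pi(G')\le16\kappa^2S.\qquad∎$$

### 3.3 Proof of Theorem 1

Fix $s\in[\min v,\max v]$. For $w\ge\eta$ let $\Phi(w)=\log\Pr[|V_0-s|\le w]$. This function is nondecreasing, and by Lemma 2 its values lie in $[-Cn,0]$.

A *scale* is a number $t\in\{1,2,4,\dots\}$ with $t\le\sqrt n/(8R)$. Put $d_t=\eta\sqrt n/t$, which lies in $[\eta,1]$. Call $w$ *$t$-flat* if $\Phi(w+2d_t)\le\Phi(w)+1$.

**Flat widths give functions of small energy.** Suppose $w$ is $t$-flat, and take $f$ from Lemma 2 with $d=d_t$. Then
$$e^{\Phi(w)}\le\mathbf Ef^2\le\mathbf Ef\le e^{\Phi(w)+1},\qquad D_2(f)^2\le4e\,t^2e^{\Phi(w)}/n .$$
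In particular $RD_2(f)\le\frac12e^{\Phi(w)/2}$. By (4),
$$\tfrac14e^{\Phi(w)}\le\mathbf E_\mu\bar f^2\le\mathbf E_\mu\bar f\le e^{\Phi(w)+1},\qquad\mathcal E_\mu(\bar f)\le Ct^2e^{\Phi(w)} .$$
As $\mu$ and $\pi$ are comparable, Lemma 4 applies to $\bar f$ with a constant $\kappa$. So some pair on the list for $t$ satisfies
$$\mathbf E_\gamma\bar f\ge e^{-Ct^2},\qquad|\Phi(w)-\lambda|\le Ct^2+\log N.\tag{8}$$

**There is a small 1-flat width.** Start at $w=\eta$. While $w$ is not 1-flat, take the largest scale $t$ for which $w$ is not $t$-flat, and increase $w$ by $2d_t$. Each step raises $\Phi$ by more than 1, so there are at most $Cn$ steps.

We claim that at most $CN^2t^2$ steps use scale $t$. If $t$ is the largest scale, this holds because $n\le Ct^2$. Otherwise $w$ is $2t$-flat at each such step. By (8), $\Phi(w)$ then lies in a fixed union of $CN$ intervals of length $C(t^2+\log N)$. The values of $\Phi$ at different steps are more than 1 apart, so the claim follows.

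The final width is therefore at most
$$\eta+C\sum_{\text{scales }t}\frac{\eta\sqrt n}t\min\{n,N^2t^2\}\le CN\eta n\le CN\delta .$$

**Counting.** For each $s\in[\min v,\max v]$ we now have a function $f_s$ with values in $[0,1]$ and support in $\{|v-s|\le C_1N\delta\}$. It satisfies $\mathbf E_\gamma\bar f_s\ge c$ for some $\gamma$ on the list for $t=1$, and this list does not depend on $s$.

Take levels $s$ spaced $3C_1N\delta$ apart. The functions $f_s$ have disjoint supports, so $\sum_s\bar f_s\le1$. Each $\gamma$ thus serves at most $1/c$ levels, and there are at most $CN$ levels in all. Hence $\max v-\min v\le CN^2\delta$.

Both $\hat\nu$ and $\hat\rho$ are distributions, so $|v|\le CN^2\delta$. By Lemma 1 the same bound holds for $\log(\hat\nu/\hat\mu)$. Summing over the windows that end at $x$ completes the proof. ∎

## 4 Estimating Global Functions at Any Temperature

It remains to find potentials. For balanced delays there is one in closed form.

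Consider the sampler that redraws all nodes simultaneously, each from its conditional distribution given the old configuration. It is reversible with respect to $\pi_{\mathrm{sync}}(x)\propto e^{b^\top x}\prod_j\cosh h_j(x)$ [Per84]. Equivalently, $\pi_{\mathrm{sync}}\propto\pi e^{-W}$, where
$$W(x)=\tfrac12x^\top Jx-\sum_j\log\big(2\cosh h_j(x)\big)+\log Z .$$

**Theorem 2 (The Limit of HOGWILD!-Gibbs).** Let $\pi$ be a dense Ising model and let $\mu$ be the distribution proportional to $\pi^{1-\tau/n}\pi_{\mathrm{sync}}^{\tau/n}$. Then
$$\max_{x\in\Omega}\Big|\log\frac{\nu(x)}{\mu(x)}\Big|\le CN^2\Big(\sigma+\frac1n\Big).$$

*Proof.* Since $\sum_jJ_{ij}^2=O(1/n)$, Taylor expansion gives $\partial_iW=(Jg)_i+O(1/n)$. Also $|\phi_i+\frac\tau n(Jg)_i|\le2K\sigma/n$. So $U=-\tau W/n$ is a $(\sigma+1/n)$-potential with $A=0$, and Theorem 1 applies. ∎

In general $W$ varies by order $n$, so $\nu/\pi$ varies by a constant factor. At a solution of the mean-field equation, however, $W-\log Z$ is the mean-field free energy, and phases coexist only when their free energies nearly agree. This suggests that the tilt treats all likely phases alike. The following lemma makes that precise.

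**Lemma 5.** Let $q=g^\top Jg$. Then $W\ge q/2$ on $\Omega$, and $\|W\|_{L^2(\pi)}\le C\log(2N)$.

*Proof.* For $x\in\Omega$ and $x'\in[-1,1]^n$, expanding the right side shows that
$$\pi(x)=e^{-W(x')}\,\gamma_{h(x')}(x)\,\exp\big(\tfrac12(x-x')^\top J(x-x')\big).\tag{9}$$
Summing over $x$ and using Jensen's inequality and $J_{ii}=0$ gives $W(x')\ge q(x')/2$.

Next we bound moments of $r$ and $q$. The vector $\partial_ig$ is within $K/\sqrt n$ of the $i$th unit vector. Together with $J_{ii}=0$, this gives
$$|\partial_ir|\le\frac C{\sqrt n},\qquad|\partial_i(Jg)_i|\le\frac Cn,\qquad|\partial_iq|\le2|(Jg)_i|+\frac{C(1+r)}{\sqrt n}.$$
Lemma 3 with $f=1$ and then $f=r$ gives $\mathbf E_\pi r^4\le C$. By (3) and (1),
$$\mathbf E_\pi q^2=\sum_i\mathbf E_\pi[g_i(Jg)_i\,q]\le C\,\mathbf E_\pi[r+r^2]+C\,\mathbf E_\pi|q|,$$
so $\mathbf E_\pi q^2\le C$. Let $T(x)$ be the least integer $t\ge1$ with $r(x)\le t$ and $|q(x)|\le t^2$. We have shown that $\mathbf E_\pi T^4\le C$.

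Suppose $T(x)=T(x')=t$ and $\|h(x)-h(x')\|\le2Kt$. Put $m=\tanh h(x')$. Then $x-x'=(x-m)-g(x')$, and $x-m$ is within $2Kt$ of $g(x)$. Hence
$$\tfrac12(x-x')^\top J(x-x')\le Ct^2-(x-m)^\top Jg(x').$$
By (9) and (P3), for fixed $x'$ the set of all such $x$ has $\pi$-probability at most $e^{-W(x')+C_2t^2}$.

If $T(x)=t$, then $h(x)$ lies in one of the $N$ balls covering $\mathcal M_t$. For each ball, choose $x'$ in the event below with $h(x')$ in that ball, whenever one exists. This gives
$$\pi\big(T=t,\ W\ge(C_2+1)t^2+u\big)\le Ne^{-t^2-u}.$$
Summing over $t$ yields $\pi(W\ge(C_2+1)T^2+u)\le Ne^{-u}$. Since $W\ge-T^2/2$, the lemma follows. ∎

**Theorem 3 (Bias of Arbitrary Functions).** For every dense Ising model and every $f:\Omega\to\mathbb R$,
$$|\mathbf E_\nu f-\mathbf E_\pi f|\le(e^{C\varepsilon}-1)\sqrt{\mathbf{Var}_\pi f},\qquad\varepsilon=N^2(\sigma+1/n).$$
In particular $d_{\rm TV}(\nu,\pi)\le C\varepsilon$.

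*Proof.* We have $|W|\le Cn$, so Lemma 5 gives
$$\|e^{-\tau W/n}-1\|_{L^2(\pi)}\le C\log(2N)/n .$$
Hence $\log\mathbf E_\pi e^{-\tau W/n}=O(\varepsilon)$, and Theorem 2 becomes
$$\nu(x)=\pi(x)\exp\big(-\tau W(x)/n+O(\varepsilon)\big).\tag{10}$$
The two displays give $\|\nu/\pi-1\|_{L^2(\pi)}\le e^{C\varepsilon}-1$. Now apply Cauchy–Schwarz. ∎

**Corollary 1 (Weights of Phases).** Let $y=b+J\tanh y$, let $t\ge2K$, and put $\mathcal B=\{x:\|h(x)-y\|\le t\}$. Then
$$\nu(\mathcal B)=\pi(\mathcal B)^{1+\tau/n}\exp\big(O(\varepsilon+t/\sqrt n)\big).$$

*Proof.* Put $m=\tanh y$, so that $h(m)=y$. Since $\mathbf E_{\gamma_y}\|J(x-m)\|^2\le K^2$, we have $\gamma_y(\mathcal B)\ge3/4$. On $\mathcal B$, both $(x-m)^\top J(x-m)$ and $W(x)-W(m)$ are $O(t\sqrt n)$. So (9) with $x'=m$ gives $W(x)=-\log\pi(\mathcal B)+O(t\sqrt n)$ on $\mathcal B$. Substitute this in (10). ∎

### 4.1 Unbalanced Delays

We now show that the term $\sigma$ cannot be avoided. The idea is to give the slowly read nodes a field of their own. They then take a larger part in the escape from one phase than from the other.

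**Theorem 4.** There are absolute constants $a,m_*,c_*>0$ with the following property. Let $n$ be even and take any delay distribution as in Section 2.1. Let $J_{ij}=\frac5{4n}$ for $i\ne j$. Let $b_i=a$ on the $n/2$ nodes of largest mean delay, and $b_i=-a$ on the rest. Write $M=\frac1n\sum_ix_i$. Then $N=O(1)$ for a suitable constant $K$, and $M$ is symmetric under $\pi$, but
$$\log\frac{\nu(M<0)}{\nu(M>0)}=c_*\sigma+O(n^{-1/2}),\qquad\mathbf E_\nu\sum_ix_i=-m_*n\tanh\frac{c_*\sigma}2+O(\sqrt n).$$

*Proof.* Put $\beta=5/4$ and
$$G(m)=m-\tfrac12\tanh(\beta m+a)-\tfrac12\tanh(\beta m-a).$$
For $a=0$, and hence for a small fixed $a>0$, this odd function has exactly three zeros $0,\pm m_*$. They are simple, and $G<0$ on $(0,m_*)$. The Jacobian determinants in Proposition 1 are the values of $G'$ at these zeros, so $N=O(1)$. Flipping all spins and exchanging the two halves preserves $\pi$, so $M$ is symmetric.

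Let $\tau_+$ and $\tau_-$ be the averages of $\tau_j$ over the slow and fast halves. Then $\tau_+-\tau_-=2\sigma$. Define
$$\vartheta(m)=\tfrac{\tau_+}2\tanh(\beta m+a)+\tfrac{\tau_-}2\tanh(\beta m-a),\qquad\Gamma=\frac1n\sum_j\tau_jx_j-\vartheta(M).$$
Up to errors $O(1/n)$,
$$\frac1n\sum_jg_j=G(M),\qquad\frac1n\sum_j\tau_jg_j=\Gamma,\qquad n\phi_i=-\beta\Gamma.\tag{11}$$

**A potential.** For $m\in[-1,1]$, let $m_s$ solve $\dot m_s=-G(m_s)$ with $m_0=m$, and set
$$p(m)=-\beta\int_0^\infty e^{-s}G(m_s)\,ds .$$
Since $-G'\le1/4$, we have $|\partial_mm_s|\le e^{s/4}$ and $|\partial_m^2m_s|\le Ce^{s/2}$. So $p$ is twice continuously differentiable. It is odd and positive on $(0,m_*)$. Differentiating $p(m_s)$ at $s=0$ gives $p=-(\beta+p')G$.

Define
$$U=p(M)\,\Gamma+\int_0^Mp(m)\vartheta'(m)\,dm,\qquad A_{ij}=\frac{(\beta+p'(M))(\tau_i-\tau_j)}{n^2}.$$
Taylor expansion gives $n\,\partial_iU=p'(M)\Gamma+p(M)\tau_i+O(1/n)$. By (11),
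$$n(\phi_i-\partial_iU)=(\beta+p'(M))\big(\tau_iG(M)-\Gamma\big)+O(1/n)=n(Ag)_i+O(1/n).$$
So $U$ is a $(1/n)$-potential. By Theorem 1, $\nu=(1+O(1/n))\,\pi e^U/\mathbf E_\pi e^U$.

**Its values on the two phases.** We have $W=nF(M)+\log Z+O(1)$ for an even function $F$ with $F'=\beta G$. Moreover $F(m)-F(m_*)\ge c(|m|-m_*)^2$ on $[-1,1]$.

In this model $q\ge-4\beta$, so $W\ge-2\beta$ by Lemma 5. Applying this at a configuration with $M=m_*+O(1/n)$ gives $nF(m_*)+\log Z\ge-C$. Hence $W\ge cn(|M|-m_*)^2-C$ everywhere, and Lemma 5 yields $\mathbf E_\pi(|M|-m_*)^2=O(1/n)$. In particular $\pi(M=0)=O(1/n)$.

By (3), $\mathbf E_\pi(\sum_j\tau_jg_j)^2=O(n)$, so $\mathbf E_\pi\Gamma^2=O(1/n)$. Put $U_\pm=\int_0^{\pm m_*}p\vartheta'$. Up to errors $O(n^{-1/2})$ in $L^1(\pi)$, the pair $(M,U)$ therefore equals $(m_*,U_+)$ on $\{M>0\}$ and $(-m_*,U_-)$ on $\{M<0\}$.

As $U$ is bounded, both claims follow once we show $U_--U_+=c_*\sigma$. Since $p$ is odd,
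$$\begin{aligned}U_--U_+&=\int_0^{m_*}p(m)\big(\vartheta'(-m)-\vartheta'(m)\big)\,dm\\&=\sigma\beta\int_0^{m_*}p(m)\big(\operatorname{sech}^2(\beta m-a)-\operatorname{sech}^2(\beta m+a)\big)\,dm .\end{aligned}$$
The last integrand is positive and does not depend on the delays. ∎

### 4.2 Going Beyond Dense Models

Our results describe the limit $t\to\infty$ and make no claim that it is reached quickly. They assume bounded delays, whereas [DDJ18] needs only bounded means at high temperature. Density enters through the smallness of each single coupling, which gives $\partial_iW\approx(Jg)_i$, and through the bounded rank of $\Pi$. Both fail on the two-dimensional torus, the other model tested in [DDJ18]. We leave open whether balanced delays preserve the weights of coexisting phases on sparse graphs when no symmetry forces them to.
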